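\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}{Claim}

\title{Deep Networks Learn Local Brains\\ from Any Constant Fraction of Their Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
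Daniely showed that a deep circuit, or ``brain'', becomes efficiently learnable when a teacher annotates the examples with random snippets of it. In his model the snippets outnumber the neurons and determine all of them. We ask what happens when the teacher is aware of only a random $p$-fraction of its neurons, and the others are never observed.

The answer depends on the geometry of the brain. If the wires lie in a known graph of subexponential growth, such as a grid of any fixed dimension, then \emph{every} constant $p>0$ suffices. A residual network trained by SGD learns the brain in polynomial time, for arbitrary gates, depth and input distribution. This holds even though the unobserved neurons may percolate through the whole circuit. For general brains of fan-in $K$ there is instead a sharp threshold at $p=1-1/K$. Above it, learning takes polynomial time if the wires lie in a known graph of bounded degree. Below it, even weak prediction is hard under the LPN assumption. Under the same assumption, the subexponential growth condition cannot be relaxed to any exponential rate.
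\end{abstract}

\tableofcontents

\section{Introduction}

One goal of deep learning theory is to explain why functions that need deep circuits are learned in practice, although cryptography rules this out in the worst case. Daniely \cite{Dan26} proposed that the explanation lies with the teacher. A person who labels an image as a car can also point to wheels and windows, and these extra labels expose parts of the computation in her brain. He modeled the brain as a circuit of bounded fan-in and the labels as random majorities of its neurons. He then proved that such labels form a hierarchy, and that residual networks learn hierarchies.

The teacher in this account is meant to be only partially aware of her own computation. The formal model, however, hides nothing. A layer of $d$ neurons receives $\tilde\omega(k^2d\log|\mathcal X|)$ labels, where $k$ is the size of a majority and $\mathcal X$ is the domain, and the proof reconstructs the entire layer from them \cite[Theorem 3.4]{Dan26}. People have far fewer words than neurons. We therefore ask:
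\begin{quote}
\emph{Of what fraction of its neurons must a brain be aware in order to teach?}
\end{quote}

In our basic model, each neuron receives a name with probability $p$, once, before learning starts. Every example reports the input, the output and the values of the named neurons.

Percolation suggests an answer. If each neuron reads $K$ others and $(1-p)K<1$, then the unnamed neurons behind any label form a small cluster, and the student can bridge the gap by enumeration. For general brains we show that this cannot be improved. When $(1-p)K>1$, a brain can run a decryption algorithm inside its unnamed part, without knowing in advance where that part will be. For fan-in two, the critical fraction is exactly one half.

Our main result is that percolation gives the wrong answer for brains that are laid out in space with short wires. Examples are cellular automata and Boolean convolutional networks with a constant number of channels. Such brains can simulate any polynomial-size circuit, and for small $p$ their unnamed neurons percolate. Nevertheless, they are learnable in polynomial time \emph{for every $p>0$}. The same holds when the labels are random local majorities. For local brains, then, $\delta d$ labels per layer suffice, for any constant $\delta>0$.

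The reason is a comparison of surface with volume. Suppose that two inputs agree on the labels behind a neuron but disagree on the neuron itself. Then a long trail of disagreements has avoided every label. The probability that a given trail does so decays exponentially in its volume. Since the brain is deterministic, the trail is determined by the places where it enters a ball around the neuron. Under subexponential growth there is a ball for which these places are a vanishing fraction of the volume. Consequently, the trails that the brain can produce are far fewer than the paths in its wiring, and few enough for a union bound.

\paragraph{Related Work}
The closest work is \cite{Dan26}. Learning a circuit with supervision on all its gates goes back to Rivest and Sloan \cite{RS88}, and it underlies the theory of sub-task and chain-of-thought supervision \cite{WLS23,JVB25}. Joshi et al.\ \cite{JMS26} show that mixing the traces of several teachers can make learning hard again. Other works learn deep models from the output alone, for structured circuits and distributions \cite{MS19,RDKL26}. We know of no earlier guarantee for arbitrary gates, depth and distribution when most neurons are never observed, and of no earlier threshold for this problem.

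Cryptographers study a converse question: how to protect a circuit whose wires are probed \cite{ISW03}. Random probes at a small constant rate can be tolerated \cite{Ajt11,AIS18}. These constructions use private randomness, whereas our brains are deterministic and their inputs are public. Monitored classical automata have been studied numerically in physics, with a focus on mutual information \cite{PMNK22}.

Several of our ingredients have precedents. Entropy arguments show that old information becomes irrelevant on average in noisy reversible circuits \cite{ABIN96} and in sequence prediction \cite{SKLV18}. We need a statement with zero error at each fixed input, and obtain it by counting. The count is a Peierls-type argument \cite{Gri99}, and its use of surface against volume is in the spirit of Burton and Keane \cite{BK89}. Our training rule implements Valiant's elimination algorithm \cite{Val84}. The lower bound follows the approach of Kearns and Valiant \cite{KV94}. It uses LPN encryption \cite{GRS08}, together with an alternation of XOR and repetition as in the polarization lemma of Sahai and Vadhan \cite{SV03}.

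\section{Notation and Preliminaries}

\subsection{Graphs and Growth}
In an undirected graph $\Gamma$, let $B(u,t)$ be the set of nodes at distance at most $t$ from $u$, and let $\Delta=\max_u|B(u,1)|$. For a non-decreasing function $g$, we say that $\Gamma$ has \emph{growth at most $g$} if $|B(u,t)|\le g(t)$ for all $u$ and $t$. The function $g$ is \emph{subexponential} if $\ln g(t)/t\to0$.

A set of nodes is \emph{$j$-linked} if any two of its nodes are joined by a sequence of its nodes in which consecutive ones are at distance at most $j$. Thus $1$-linked means connected.

\begin{fact}\label{fact:count}
If all balls of radius $j$ have at most $V$ nodes, then a given node belongs to at most $V^{2k}$ $j$-linked sets of size at most $k$.
\end{fact}
Indeed, a traversal of a spanning tree lists the set in at most $2k$ jumps of length at most $j$, and it can be padded to exactly $2k$ jumps by staying in place.

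\subsection{Learning Parity with Noise}
Our lower bounds use the following standard assumption \cite{BFKL93}. Our upper bounds are unconditional.

\begin{assumption}[LPN]
Fix any constant $0<\tau<1/2$, and let $\bsig\in\{0,1\}^\kappa$ be uniform. Consider an oracle that returns independent pairs $(\ba,\langle\ba,\bsig\rangle\oplus e)$, where $\ba\in\{0,1\}^\kappa$ is uniform and $e\sim\mathrm{Bernoulli}(\tau)$. No $\poly(\kappa)$-time algorithm distinguishes it from an oracle that returns uniform pairs, except with advantage $\kappa^{-\omega(1)}$.
\end{assumption}
By a hybrid argument, the same holds for $\poly(\kappa)$ oracles with independent secrets.

\section{The Partially Aware Teacher}

A \emph{brain} is a Boolean circuit with $N$ nodes. Its \emph{wiring} is a directed acyclic graph whose $d$ sources are the \emph{inputs}. The remaining nodes are the \emph{neurons}, and one of them is the \emph{output}. Each neuron computes an arbitrary function of its parents, which we call its \emph{gate}. We write $G_u(\x)\in\{\pm1\}$ for the value of node $u$ on $\x\in\{\pm1\}^d$, and $G(\x)$ for the vector of all values. The \emph{depth} of a node is the length of the longest directed path ending at it. For a set of nodes $R$, let $R_{<u}$ consist of the nodes of $R$ whose depth is smaller than that of $u$.

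A \emph{proximity graph} for the brain is an undirected graph $\Gamma$ on its nodes that contains every wire. It plays the role of the proximity mapping in \cite{Dan26}. All distances are measured in $\Gamma$.

\begin{example}\label{ex:grid}
Arrange the nodes in layers, each of which is a grid $[T]^D$ with a constant number of channels. Join two nodes if their layers and their locations are within constant distance. For fixed $D$ the growth is $O((t+1)^{D+1})$, regardless of the number of layers. No weight sharing is assumed. Already for $D=1$ these brains simulate any circuit with polynomial overhead, since values can be moved by adjacent swaps.
\end{example}

For a neuron $u$, let $A(u)$ be the set of nodes in $B(u,1)$ whose depth is at most that of $u$.

\begin{definition}[$p$-aware teacher]\label{def:teacher}
A teacher draws, independently for each neuron $u$, a function $\psi_u:\{\pm1\}^{A(u)}\to\{\pm1\}$. For the output neuron, $\psi_u$ returns the value of $u$. The teacher is \emph{$p$-aware} if, for every neuron $u$ and every two assignments $\alpha,\alpha'\in\{\pm1\}^{A(u)}$ that differ at $u$,
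\[
\Pr\big(\psi_u(\alpha)\ne\psi_u(\alpha')\big)\ge p.
\]
\end{definition}

A neuron is \emph{labeled} if $\psi_u$ is not constant, and its label is $y_u(\x)=\psi_u(G(\x))$. For an input node we put $y_u(\x)=G_u(\x)$. The inputs and the labeled neurons are the \emph{observed} nodes.

\begin{example}[naming]
The \emph{$p$-naming teacher} names the output, and names each other neuron with probability $p$. A named neuron has $y_u=G_u$, and an unnamed neuron has a constant $\psi_u$. This teacher is $p$-aware.
\end{example}

\begin{example}[local majorities]
For each neuron $u$, fix a subset of $A(u)$ that contains $u$ and has odd size at most $k$. With probability $\delta$, let $\psi_u$ be the majority of this subset with uniformly random signs. Otherwise let $\psi_u$ be constant. This is a local version of the brain dump of \cite{Dan26}, with $\delta$ labels per neuron on average.

This teacher is $\delta2^{-k}$-aware. Indeed, let $\alpha$ and $\alpha'$ differ on $j\ge1$ nodes of the subset. Choose the signs so that under $\alpha$ these nodes contribute $j$ and the others contribute $c\in\{0,1\}$. If $c=1$ then $j$ is even. Hence $c+j>0>c-j$.
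\end{example}

The brain and a distribution $\cd$ on $\{\pm1\}^d$ are fixed first. The teacher then draws the functions $\psi_u$, once. The student receives $\Gamma$, the sets of inputs and of labeled neurons, and the observed values on $m$ independent inputs from $\cd$. It is not given the wiring, the gates, the depths or the functions $\psi_u$. Its error, $\Err_\cd$, is the probability that it mispredicts at least one label of a fresh $\x\sim\cd$, given $\x$ alone.

\section{Algorithm and Main Results}

The network has one size parameter $s$. Its residual stream $\z$ has a coordinate $z_{u,b}\in\{0,1\}$ for every observed node $u$ and every $b\in\{\pm1\}$. This coordinate indicates that $y_u$ has been found to equal $b$.

A \emph{pattern} $\pi$ is a set of pairs $(v,b)$ with distinct observed nodes $v$. It is detected by the ReLU unit
\[
\phi_\pi(\z)=\max\Big(0,\ 1-|\pi|+\sum_{(v,b)\in\pi}z_{v,b}\Big).
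\]
A \emph{rule} is a triple $(\pi,u,b)$ in which $u$ is a labeled neuron, $b\in\{\pm1\}$, and some connected set of at most $s$ nodes contains $u$ and the nodes of $\pi$. By Fact \ref{fact:count}, the number of rules is
\begin{equation}\label{eq:rules}
P\le 2N(3\Delta^2)^s.
\end{equation}
The matrix $W$ has a trainable entry $W_{(u,b),\pi}$ for each rule, and its other entries are zero. A residual block computes, coordinate-wise,
\[
\Psi(\z)=\min\big(1,\ \z+W\phi(\z)\big).
\]
On input $\x$, the network starts with only the coordinates $(u,x_u)$ of the inputs switched on. It applies $N$ blocks with shared weights, and predicts $z_{u,1}-z_{u,-1}$ for the label of $u$.

For a training example, let $\z^*(\x)$ be the stream in which $(u,y_u(\x))$ is switched on for every observed $u$. The loss is the mass that a block places on wrong values:
\[
L_\x(W)=\sum_{u\text{ labeled}}\big(W\phi(\z^*(\x))\big)_{u,-y_u(\x)}.
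\]

\begin{algorithm}\label{alg}
Initialize all trainable entries to $1$. Make one pass of projected SGD over $m=\lceil 2P/\epsilon\rceil$ examples, with the update $W\leftarrow\max(0,W-\nabla L_\x(W))$.
\end{algorithm}

Throughout, $0<\epsilon<1/2$, and expected errors are over both the teacher and the sample.

\begin{theorem}[Main]\label{thm:main}
Fix $p>0$ and a subexponential $g$. There is a choice of $s=O(\log(N/\epsilon))$ such that the following holds. For every brain with a proximity graph of growth at most $g$, every $p$-aware teacher and every $\cd$, Algorithm \ref{alg} runs in time $(N/\epsilon)^{O(1)}$ and returns a network with expected error at most $\epsilon$. The constants depend only on $p$ and $g$.
\end{theorem}

We next turn to general brains. Call a sequence of wirings \emph{hard at rate $p$} if the following holds for every polynomial-time student, even one that is given the wiring. There are gates and distributions for which the student, trained by the $p$-naming teacher, predicts the output on a fresh input with probability at most $\frac12+N^{-\omega(1)}$.

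\begin{theorem}[Threshold]\label{thm:threshold}
Fix $K\ge2$ and $0<p<1$, and consider the $p$-naming teacher.
\begin{enumerate}
\item If $p>1-1/K$, then for a suitable $s=O(\log(N/\epsilon))$, Algorithm \ref{alg} learns every brain of fan-in at most $K$, under every $\cd$, with expected error at most $\epsilon$ in time $(N/\epsilon)^{O(\log\Delta)}$.
\item If $p<1-1/K$, then under LPN there is a sequence of wirings with fan-in at most $K$, bounded degree and depth $O(\log N)$ that is hard at rate $p$.
\end{enumerate}
\end{theorem}

The time in the first part is polynomial when $\Gamma$ has bounded degree. It is quasi-polynomial when $\Gamma$ is complete, that is, when nothing is known about the wiring. Our last result shows that Theorem \ref{thm:main} fails at every exponential rate of growth.

\begin{theorem}\label{thm:growth}
Assume LPN. For every $\beta>1$ and $0<p<1-1/\beta$ there are a constant $C$ and a sequence of wirings that is hard at rate $p$ and whose underlying undirected graphs have growth at most $C\beta^t$.
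\end{theorem}

\section{Proof of Theorem \ref{thm:main}: Local Brains Have Short Explanations}

A set of nodes $S$ \emph{pins} a function $f$ at $\x$ if $f(\x')=f(\x)$ for every $\x'\in\{\pm1\}^d$ that satisfies $y_v(\x')=y_v(\x)$ at all observed $v\in S$.

\begin{definition}
An input $\x$ is \emph{$s$-explained} if every labeled neuron $u$ lies in a connected set $R$ of at most $s$ nodes such that $R_{<u}$ pins $y_u$ at $\x$.
\end{definition}

The set $R$ may depend on $\x$. On the $s$-explained inputs, each label is a disjunction of at most $P$ patterns of smaller depth. If the inputs are counted as labels, this is a hierarchy in the sense of \cite{Dan26}, with degree $s$ and coefficient norm at most $2P+1$. The learning theorem there assumes constant degree, so we use the following lemma in its place.

\begin{lemma}\label{lem:learn}
Fix the functions $\psi_u$. In expectation over the sample, the error of Algorithm \ref{alg} is at most
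\[
\Pr_{\x\sim\cd}(\x\text{ is not $s$-explained})+\epsilon/2.
\]
\end{lemma}
\begin{proof}
Say that $\x$ \emph{violates} the rule $(\pi,u,b)$ if its observed values match $\pi$ and $y_u(\x)=-b$. The derivative of $L_\x$ with respect to the weight of a rule is $1$ if $\x$ violates the rule, and $0$ otherwise. Hence the final weight is $0$ if some training example violates the rule. Otherwise it is $1$, and we say that the rule \emph{survives}.

Consider a rule that is violated with probability $q$. The probability that it survives and is then violated by a fresh input is $q(1-q)^m\le1/m$. So a fresh input violates a surviving rule with probability at most $P/m\le\epsilon/2$.

Suppose that $\x$ is $s$-explained and violates no surviving rule. By induction on the blocks, only correct coordinates are ever switched on. Given a labeled $u$ with its set $R$, let $\pi$ list the observed values of $\x$ on $R_{<u}$. No input violates $(\pi,u,y_u(\x))$, so this rule survives. By induction on $i$, all labels of depth at most $i$ are switched on after $i$ blocks. Thus all predictions on $\x$ are correct.
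\end{proof}

It remains to show that each fixed $\x$ is $O(\log(N/\epsilon))$-explained with high probability over the teacher. For the naming teacher, one might follow the wires backward until they reach named neurons. This fails for small $p$: already in Example \ref{ex:grid} with $D=1$, the unnamed neurons percolate \cite{Dur84}. We will instead use the fact that labels constrain the unnamed neurons around them.

Fix a large constant $\ell$. A neuron $v$ is \emph{clear} at $\x$ if $B(v,2\ell)_{<v}$ pins $G_v$ at $\x$. Otherwise it is \emph{murky}. The proof has three steps.
\begin{enumerate}
\item Lemma \ref{lem:murky} shows that a neuron is murky with probability exponentially small in $\ell$.
\item Lemma \ref{lem:cluster} deduces that murky neurons form small clusters, so that each neuron is pinned by a small connected set.
\item A union bound over the neurons gives the theorem.
\end{enumerate}
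Both lemmas assume the setting of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:murky}
If $\ell$ is large enough in terms of $p$ and $g$, then for every $\x$ and every neuron $v$,
\[
\Pr(v\text{ is murky at }\x)\le e^{-p\ell/5}.
\]
\end{lemma}

\begin{lemma}\label{lem:cluster}
There is a constant $V=V(p,g)\ge g(1)$ such that the following holds for every $\x$, every neuron $v$ and every integer $k\ge1$. With probability at least $1-e^{-k}$, there is a connected set $R^v\ni v$ of at most $kV^2$ nodes such that $R^v_{<v}$ pins $G_v$ at $\x$.
\end{lemma}

We first derive the theorem from Lemma \ref{lem:cluster}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k=\lceil\ln(2N/\epsilon)\rceil$ and $s=\lceil kV^3\rceil$, and fix $\x$. With probability at least $1-\epsilon/2$, every neuron $v$ has a set $R^v$ as in Lemma \ref{lem:cluster}. Assume this event, and put $R^v=\{v\}$ for each input $v$.

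For a labeled neuron $u$, let $R=\bigcup_{v\in A(u)}R^v$. This set contains $u$, is connected, and has at most $s$ nodes. No node of $A(u)$ is deeper than $u$, so $R_{<u}$ pins $G_v$ for every $v\in A(u)$. It therefore pins $y_u$, and $\x$ is $s$-explained.

Since $\cd$ does not depend on the teacher's draws, we may average over $\x\sim\cd$. Lemma \ref{lem:learn} then bounds the expected error by $\epsilon$. The running time follows from \eqref{eq:rules} and $\Delta\le g(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cluster}]
Let $V=g(8\ell+1)$. Since $g$ is subexponential, we can choose $\ell$ so that Lemma \ref{lem:murky} applies and
\[
V^2e^{-p\ell/5}\le e^{-1}.
\]
Let $O$ be the set of neurons from which there is a directed path to $v$ consisting entirely of murky neurons. Thus $v\in O$ if $v$ is murky, and $O=\emptyset$ otherwise. Let $R^v$ consist of all nodes within distance $2\ell+1$ of $O\cup\{v\}$. This is a connected set.

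We check that $R^v_{<v}$ pins $G_v$. If $v$ is clear, this is immediate. Otherwise, let $u\notin O$ be a parent of a neuron in $O$. Either $u$ is an input, which belongs to $R^v_{<v}$, or $u$ is a clear neuron with $B(u,2\ell)_{<u}\subseteq R^v_{<v}$. In both cases $R^v_{<v}$ pins $G_u$. The values of these parents determine all values in $O$, including that of $v$.

Since $|R^v|\le V|O\cup\{v\}|$, it remains to show that $\Pr(|O|\ge kV)\le e^{-k}$. Suppose that $|O|\ge kV$. Take a maximal subset of $O$ that contains $v$ and whose nodes are at pairwise distance greater than $4\ell$. Every node of $O$ is within distance $4\ell$ of this subset. Hence the subset has at least $k$ nodes, and since $O$ is connected, it is $(8\ell+1)$-linked. We can therefore extract an $(8\ell+1)$-linked set of exactly $k$ murky neurons, including $v$, at pairwise distance greater than $4\ell$.

By Fact \ref{fact:count} there are at most $V^{2k}$ candidates for this set. Whether $u$ is murky depends only on the functions $\psi_w$ with $w\in B(u,2\ell)$, and for each candidate these balls are disjoint. The probability is therefore at most $(V^2e^{-p\ell/5})^k\le e^{-k}$.
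\end{proof}

We now prove the main lemma.

\begin{proof}[Proof of Lemma \ref{lem:murky}]
Define
\[
Z=\sum_{t\ge0}g(t)e^{-pt/32}\qquad\text{and}\qquad\gamma=\frac{\ln g(2\ell)}{\ell}.
\]
Since $g$ is subexponential, $2\le Z<\infty$ and $\gamma\to0$ as $\ell\to\infty$. We take $\ell$ large enough that
\begin{equation}\label{eq:gamma}
\gamma\le\tfrac12\qquad\text{and}\qquad\gamma\ln Z\le p/8.
\end{equation}

Write $U_t=B(v,t)_{<v}$. For a set of neurons $F$, let $G^F$ be the vector $G(\x)$ with its signs flipped on $F$. For $\ell<t\le2\ell$, call a set of neurons $F\subseteq U_t$ a \emph{$t$-trail} if
\begin{enumerate}
\item[(a)] $F\cup\{v\}$ is $2$-linked;
\item[(b)] in $G^F$, each neuron of $U_{t-1}$ equals its gate applied to its parents;
\item[(c)] $|F|\ge\ell$, and the \emph{boundary} $\partial F=F\setminus U_{t-1}$ has at most $\gamma|F|$ nodes.
\end{enumerate}
This definition does not involve the teacher. A $t$-trail $F$ is \emph{unnoticed} if $\psi_u(G^F)=\psi_u(G(\x))$ for every $u\in F\setminus\partial F$. For each such $u$, the two assignments are fixed and differ at $u$. By Definition \ref{def:teacher}, condition (c) and \eqref{eq:gamma},
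\begin{equation}\label{eq:unnoticed}
\Pr(F\text{ is unnoticed})\le(1-p)^{|F|/2}\le e^{-p|F|/2}.
\end{equation}

\begin{claim}\label{claim:exists}
If $v$ is murky at $\x$, then there is an unnoticed $t$-trail for some $\ell<t\le2\ell$.
\end{claim}
\begin{proof}
Let $\x'$ agree with $\x$ on the observed values in $U_{2\ell}$ and satisfy $G_v(\x')\ne G_v(\x)$. Let $E$ be the set of nodes on which $G(\x')$ and $G(\x)$ differ. Then $E\cap U_{2\ell}$ contains no input. For $t\le2\ell$, let $F_t$ be the set of nodes of $E\cap U_t$ that can be reached from $v$ by jumps of length at most $2$, each landing in $E\cap U_t$. These sets increase with $t$.

Each neuron of $E$ has a parent in $E$. So there is a path in $E$ that goes backward along the wires from $v$ to an input. This input is outside $U_{2\ell}$, so the path has more than $2\ell$ steps. Its first $\ell$ nodes after $v$ belong to $F_\ell$, and hence $|F_\ell|\ge\ell$.

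There is some $\ell<t\le2\ell$ with $|F_t|-|F_{t-1}|\le\gamma|F_t|$. Otherwise we would have
\[
1\le|F_\ell|<(1-\gamma)^\ell|F_{2\ell}|\le e^{-\gamma\ell}g(2\ell)=1.
\]
Let $F=F_t$. Condition (a) holds by construction. Condition (c) holds because $F_\ell\subseteq F_{t-1}\subseteq F\cap U_{t-1}$.

Now let $u\in U_{t-1}$ be a neuron. The set $A(u)$ is contained in $U_t$, and any two of its nodes are at distance at most $2$. So $F$ contains either all of $E\cap A(u)$ or none of it. Accordingly, $G^F$ coincides on $A(u)$ either with $G(\x')$ or with $G(\x)$. Both satisfy the gate of $u$, and $A(u)$ contains $u$ and its parents, so (b) holds. Both also give the same value of $\psi_u$, by the choice of $\x'$. Thus $F$ is unnoticed.
\end{proof}

\begin{claim}\label{claim:count}
For each $t$ and $a$, there are at most $2e^{pa/4}$ $t$-trails of size $a$.
\end{claim}
\begin{proof}
A $t$-trail is determined by its boundary. Indeed, $\partial F$ gives the values of $G^F$ on $U_t\setminus U_{t-1}$, and no input is flipped. The parents of a neuron in $U_{t-1}$ lie in $U_t$. So (b) determines $G^F$ on all of $U_t$, by induction on depth.

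We count the possible boundaries of size $w$. By (a), there is a tour of $F\cup\{v\}$ that starts at $v_0=v$ and makes at most $2a$ jumps, each of length at most $2$. List $\partial F$ as $v_1,\ldots,v_w$ in order of first visit. Then $\sum_i\dist(v_{i-1},v_i)\le4a$. The number of sequences with this property is at most
\[
e^{pa/8}\sum_{v_1,\ldots,v_w}\ \prod_{i=1}^we^{-p\cdot\dist(v_{i-1},v_i)/32}\le e^{pa/8}Z^w.
\]
Summing over $0\le w\le\gamma a$ gives at most $2e^{pa/8}Z^{\gamma a}$. By \eqref{eq:gamma} this is at most $2e^{pa/4}$.
\end{proof}

Claims \ref{claim:exists} and \ref{claim:count}, together with \eqref{eq:unnoticed}, give
\[
\Pr(v\text{ is murky at }\x)\le\ell\sum_{a\ge\ell}2e^{pa/4}e^{-pa/2}=\frac{2\ell e^{-p\ell/4}}{1-e^{-p/4}}.
\]
For large $\ell$ this is at most $e^{-p\ell/5}$.
\end{proof}

\section{Conclusion and Future Work}

We asked how much of its own computation a teacher must expose. The results suggest two lessons.
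\begin{itemize}
\item \textbf{Locality substitutes for awareness.} A hierarchy emerges from any constant density of random labels, provided that the brain is laid out in space. The labels need not be able to encode the state of a layer.
\item \textbf{Having a teacher is not always enough.} Under LPN, a brain of fan-in two can name $49\%$ of its neurons and still fail to teach its output.
\end{itemize}

Some questions remain open.
\begin{itemize}
\item For growth $C\beta^t$, Theorem \ref{thm:growth} gives hardness when $p<1-1/\beta$. Is learning efficient when $p>1-1/\beta$? Theorem \ref{thm:main} can be viewed as the case $\beta=1$.
\item What happens at the critical point $p=1-1/K$?
\item Does Theorem \ref{thm:main} extend to brains with noisy neurons? Our proof relies on a trail being determined by its boundary.
\end{itemize}

Our results also have limitations. The exponent in Theorem \ref{thm:main} grows quickly as $p\to0$, and we have not optimized it. The distribution must be independent of the teacher's draws. The network differs from that of \cite{Dan26}: it has structured rather than random hidden units, and its shared block is trained on the teacher's labels.

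Finally, the student must know $\Gamma$. Running the algorithm on the complete graph removes this need, at the price of quasi-polynomial time. Removing it in polynomial time would require a breakthrough. For some $k=\omega(1)$, any function of $k$ inputs can be laid out on a grid with at most $\ln N$ neurons. With probability $N^{-O(1)}$ only its output is named. Taking $\epsilon$ polynomially small would then learn $k$-juntas in polynomial time, which is a long-standing open problem \cite{MOS03}.

\section{More Preliminaries}

In the remaining proofs the teacher is the $p$-naming teacher, and $h=1-p$.

A \emph{tree of height $j$} is a complete $K$-ary tree with $j\ge1$ levels of neurons, directed toward the root. Its $K^j$ leaves are \emph{slots}, to which other nodes are attached. A slot is \emph{covered} if all $j$ neurons on its path to the root are unnamed.

\begin{lemma}\label{lem:gw}
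Suppose that $\mu=hK>1$. There is $\theta_0>0$ such that, for every $j$, a tree of height $j$ has at least $\mu^j/2$ covered slots with probability at least $\theta_0$.
\end{lemma}
\begin{proof}
The number $X$ of covered slots is the $j$'th generation of a branching process in which an individual has $K$ children with probability $h$, and none otherwise. The offspring variance is at most $K^2$. Hence $\E X=\mu^j$ and $\mathrm{Var}(X)\le K^2\mu^{2j}/(\mu^2-\mu)$. The Paley--Zygmund inequality gives $\Pr(X\ge\E X/2)\ge(\E X)^2/(4\E X^2)$, which is bounded below independently of $j$.
\end{proof}

\section{Proofs of Theorems \ref{thm:threshold} and \ref{thm:growth}}

\subsection{Above the Threshold}

Assume that $hK<1$, and fix a neuron $u$. Let $H$ be the set of unnamed neurons, other than $u$, that have a directed path to $u$ whose interior nodes are all unnamed. We explore $H$ by revealing, one neuron at a time, which parents of $u$ and of the members found so far are named. By the time $k$ members are found, at most $Kk$ neurons have been examined. By Hoeffding's inequality,
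\[
\Pr(|H|\ge k)\le\Pr\big(\mathrm{Bin}(Kk,h)\ge k\big)\le e^{-2k(1-hK)^2/K}.
\]
So for a suitable $k=O(\log(N/\epsilon))$, with probability at least $1-\epsilon/2$ we have $|H|<k$ for every $u$.

In this event, let $R$ consist of $H\cup\{u\}$ and all their parents. It is connected and has at most $s=Kk+1$ nodes. The parents outside $H$ are observed, are shallower than $u$, and determine $G_u$. Thus every input is $s$-explained. Lemma \ref{lem:learn} and \eqref{eq:rules} give the first part of Theorem \ref{thm:threshold}. \qed

\subsection{Below the Threshold}\label{sec:hard}

Assume that $\mu=hK>1$. In this section bits take values in $\{0,1\}$.

By Lemma \ref{lem:gw}, a tree of XOR gates can hide a parity of polynomially many inputs. A parity is learnable by Gaussian elimination, so we use it to decrypt a noisy ciphertext. The noise has to be removed before any named neuron sees the result. A large decoder is unlikely to be entirely unnamed, so we remove the noise gradually, by majorities of three. Between the majorities we place more XOR trees, which keep the probability of secrecy from decaying.

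Let $\theta=h\theta_0/2$, and choose a constant $j\ge1$ such that
\begin{equation}\label{eq:j}
(1-h^4\theta^3)^{\mu^j/2}\le\tfrac12.
\end{equation}
Put $J=K^j$ and $\tau=1/(6J)$. Let $\kappa\ge2$ be the LPN dimension, let $j_0$ be the least integer with $\mu^{j_0}\ge2\kappa$, and let $I=\lceil\log_2\kappa\rceil$.

We define circuits $M_0,\ldots,M_I$, which we call modules. Each comes with a randomized procedure that \emph{encodes} a bit $b$ as an input to the module.
\begin{itemize}
\item The module $M_0$ has a secret $\bsig\in\{0,1\}^{K^{j_0}}$ and inputs $\ba\in\{0,1\}^{K^{j_0}}$ and $c\in\{0,1\}$. The inputs $a_i$ fill the slots of a tree of height $j_0$. Each lowest neuron computes $\bigoplus\sigma_ia_i$ over its own slots, and the other neurons of the tree compute XOR. A final neuron outputs the XOR of the root and $c$.

To encode $b$, draw a uniform $\ba$ and $e\sim\mathrm{Bernoulli}(\tau)$, and set $c=\langle\ba,\bsig\rangle\oplus e\oplus b$.

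\item The module $M_{i+1}$ is a tree of height $j$ of XOR neurons, and its output is the root. Each slot holds the majority of the outputs $o_1,o_2,o_3$ of three new copies of $M_i$. The majority is computed by four neurons of fan-in two, as $(o_1\wedge o_2)\oplus(o_3\wedge(o_1\oplus o_2))$.

To encode $b$, draw uniform shares $b_1,\ldots,b_J$ subject to $b_1\oplus\cdots\oplus b_J=b$. Encode each share independently in the three copies attached to its slot.
\end{itemize}
Every copy of $M_0$ has its own inputs and its own independent uniform secret.

The brain consists of $\kappa$ copies of $M_I$, whose outputs are added by a binary tree of XOR neurons. The distribution $\cd$ encodes an independent uniform bit in each of these copies. Since $j_0$ and $I$ are $O(\log\kappa)$, we have $\kappa\le N\le\poly(\kappa)$, and the depth is $O(\log N)$. The wiring has bounded degree and does not depend on the secrets. The distribution depends on the secrets, but not on the teacher.

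\begin{lemma}\label{lem:decode}
On an encoding of $b$, the module $M_I$ outputs $b$ except with probability $2^{-\kappa}$.
\end{lemma}
\begin{proof}
Let $\tau_i$ be the largest error probability of $M_i$ over secrets and encoded bits. Then $\tau_0=\tau$. Given the shares, the copies inside $M_{i+1}$ err independently, so $\tau_{i+1}\le3J\tau_i^2$. By induction, $3J\tau_i\le2^{-2^i}$.
\end{proof}

We next define when a module is \emph{secure}, together with a set of secret bits that we call its \emph{witness}.
\begin{itemize}
\item A copy of $M_0$ is secure if its final neuron is unnamed and at least $\kappa$ of its slots are covered. Its witness consists of the bits $\sigma_i$ of the first $\kappa$ covered slots.
\item A copy of $M_{i+1}$ is secure if it has a covered slot whose four majority neurons are unnamed and whose three copies of $M_i$ are secure. We select the first such slot. The witness is the union of the witnesses of its three copies.
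\end{itemize}

\begin{lemma}\label{lem:secure}
A copy of $M_i$ is secure with probability at least $\theta$. If it is secure, then its witness consists of $\kappa$ bits in each of $3^i$ copies of $M_0$. Moreover, the neurons whose gates use witness bits are unnamed, and so are all their descendants in the module.
\end{lemma}
\begin{proof}
The last two statements follow from the definition by induction. By Lemma \ref{lem:gw}, $M_0$ is secure with probability at least $h\theta_0\ge\theta$. In $M_{i+1}$, at least $\mu^j/2$ slots are covered with probability at least $\theta_0$. Each slot has four unnamed majority neurons and three secure copies with probability at least $h^4\theta^3$, independently of the tree and of the other slots. By \eqref{eq:j}, the module is secure with probability at least $\theta_0/2\ge\theta$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem \ref{thm:threshold}]
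Fix a polynomial-time student, and let $\frac12+\eta$ be its success probability, averaged over the secrets. It suffices to show that $\eta\le\kappa^{-\omega(1)}$. We construct a distinguisher that is given $3^I=\poly(\kappa)$ oracles, which are either all LPN oracles with independent secrets or all uniform.

The distinguisher first draws the set of named neurons. If no copy of $M_I$ is secure, it outputs a random bit. By Lemma \ref{lem:secure} this has probability at most $(1-\theta)^\kappa$. Otherwise it fixes a secure copy $M^*$, and assigns one oracle to each copy of $M_0$ in the witness of $M^*$. The secrets of the oracles will serve as the witness bits. The distinguisher draws all other secret bits itself.

To generate an input, it runs the sampling procedure of $\cd$, with one change. When a bit $b$ is to be encoded in a copy of $M_0$ that has an oracle, it requests a pair $(\ba',c')$. It places $\ba'$ in the witness slots and a uniform $\ba''$ in the other slots, whose secret bits $\bsig''$ it knows. It then sets
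\[
c=c'\oplus\langle\ba'',\bsig''\rangle\oplus b.
\]
To generate the labels, it evaluates the named neurons inside $M^*$ directly. By Lemma \ref{lem:secure}, this requires no witness bit. It evaluates the neurons outside $M^*$ using the bit encoded in $M^*$ in place of the output of $M^*$.

The distinguisher trains the student on such examples and gives it one more input, generated in the same way. It accepts if the prediction equals the XOR of the $\kappa$ bits encoded in this test input.

Suppose that the oracles are LPN oracles. Then the secrets and the inputs have exactly the right distribution. By Lemma \ref{lem:decode}, except with probability $\poly(\kappa)2^{-\kappa}$, every copy of $M_I$ outputs its encoded bit on every generated input. In that case all training labels are correct, and the prediction is compared with the true output. So the distinguisher accepts with probability at least $\frac12+\eta-2^{-\Omega(\kappa)}$.

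Suppose now that the oracles are uniform. We claim that the distribution of the input generated for $M^*$, and for each module selected for its witness, does not depend on the bit being encoded. For a copy of $M_0$ this holds because $c'$ is uniform and independent of $\ba'$. For a copy of $M_{i+1}$, we may first draw the shares of the unselected slots uniformly. The encoded bit then affects only the share of the selected slot. That share is passed only to three modules for which the claim holds by induction.

Hence the bit encoded in $M^*$ in the test input is uniform, and it is independent of the student's view together with the other encoded bits. The distinguisher therefore accepts with probability exactly $\frac12$. By LPN, $\eta\le\kappa^{-\omega(1)}=N^{-\omega(1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:growth}}

We have $h\beta>1$. Choose an integer $\lambda$ large enough that $K=\lfloor\beta^\lambda\rfloor$ satisfies $K\ge3$ and $h^\lambda K>1$. Apply the construction of Section \ref{sec:hard} with fan-in $K$ and rate $p'=1-h^\lambda$, computing each majority by a single neuron. The analysis is unchanged, since one neuron is at least as likely to be unnamed as four. The wiring is now a tree of degree at most $K+1$, and each node other than the output has exactly one outgoing wire.

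Replace every wire by a path of length $\lambda$ whose interior neurons copy their parent. In the new tree, a non-backtracking walk of length $t$ has at most $K+1$ choices for its first step. After that it branches only at original nodes, of which it meets at most $t/\lambda+1$. So at most $(K+1)K^{t/\lambda+1}\le(K+1)K\beta^t$ nodes are at distance $t$ from any node. Summing over the radii bounds the growth by $C\beta^t$.

Group each original neuron, other than the output, with its $\lambda-1$ copies. At rate $p$, the groups contain a named neuron independently, each with probability $p'$. So the $p$-naming teacher of the new brain can be simulated from the $p'$-naming teacher of the original brain. For each named original neuron, we draw the named members of its group conditioned on there being at least one. The other groups have no named member. Copies of inputs are named independently with probability $p$, and their values are read from $\x$. A student for the new brain thus gives a student for the original brain with the same success probability. Hence the new wirings are hard at rate $p$. \qed

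\end{document}
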